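\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathrm{Sp}(2n)}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Shape Control of Generic Underdamped Tensegrity Formations with One Open-Loop Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ vehicles in $\R^d$, $N>d\geq 2$, modeled as unit point masses with uniform linear damping and joined by Hookean springs along an arbitrary connected graph. The only control is one scalar open-loop signal that multiplies all the rest lengths. For any positive nominal rest lengths and almost every underdamped choice of stiffnesses, we prove that this signal controls the whole shape without knowledge of the initial state. There is an explicit open set of initial states, of full measure, any compact subset of which can be brought by one smooth positive signal arbitrarily close to rest in any prescribed shape, up to rigid motion and reflection. If that shape is a nondegenerate minimum of the nominal potential, the signal can then be left constant and the formation converges to it exponentially, however many other stable shapes there are. When the damping is sufficiently light, an on--off signal is enough. The proof combines exact controllability of an impulsive model on the symplectic group with a mechanical Gram--Schmidt procedure that erases the initial condition. We do not bound the duration of the maneuver or the clearance between vehicles.
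\end{abstract}

\section{Introduction}

A group of vehicles that serves as a sensor array must be able to take up a given geometry and to exchange it for another as its task changes. Nabet and Leonard \cite{NL} proposed to achieve this by letting the vehicles move like the nodes of a tensegrity structure, with virtual springs in the role of cables and struts. Building on Connelly's energy method \cite{Connelly}, they assign to a planar shape a spring network for which the shape is locally exponentially stable. They change the shape by slowly varying the springs. The method uses many edges, a separate schedule for each edge, and an initial state near the planned one. They ask for fewer edges, for more global results, and for an extension to three dimensions.

In this paper we show that much less is needed to reach a shape. We keep the dynamics of \cite{NL}, allow any connected graph, freeze the stiffnesses, and multiply all rest lengths by one common signal $u(t)$. Statically, this signal only commands the size of the formation. We prove that dynamically it commands the entire shape, provided the stiffnesses are generic and the modes of the weighted graph Laplacian are underdamped.

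Moreover, the signal does not depend on the initial state. One signal brings any compact set of states that avoids an explicit null set arbitrarily close to the desired shape (Theorem~\ref{main}). The shape can then be held exactly if it is a nondegenerate minimum of the nominal potential (Corollary~\ref{hold}). One signal of infinite duration makes almost every solution visit a prescribed sequence of shapes with error tending to zero (Corollary~\ref{ae}). Under light damping, the formation can be steered to a shape by switching the rest lengths on and off (Theorem~\ref{onoff}). Neither the number of inputs, one, nor the number of edges, $N-1$ for a tree, can be lowered.

Sparsity and global convergence have both been studied since \cite{NL}. Kelly and Micheletti \cite{KM} construct universally rigid frameworks on given points with $2N-2$ edges in the plane and $3N-5$ in space. Chen, Belabbas and Ba\c{s}ar \cite{CBB1} obtain almost global convergence to prescribed edge lengths on triangulated planar graphs. There the initial state decides which of the exponentially many shapes with those lengths is reached. The same authors steer the position and orientation of a rigid formation through a few agents \cite{CBB2}. Zhao, Wu and Garc\'ia de Marina \cite{ZWG} stabilize a planar shape almost globally on any tree, with a feedback law in which vehicles keep internal phase variables and exchange messages. Their law can hold a shape on a tree, which ours cannot. On the other hand, our vehicles apply only reciprocal spring forces, keep no internal state, and receive nothing but the common signal.

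Control of mechanical networks through few inputs has its own literature. Cuneo and Eckmann \cite{CE} prove bracket conditions for networks with polynomial interactions, and Chikmagalur and Bamieh \cite{CB} analyze parametric resonance in linear networks. Genoni et al.\ \cite{GSKB} use recurrence of the free motion to control chains of linear oscillators on the symplectic group, an idea that we borrow. Kazandjian, Pozzoli and Sigalotti \cite{KPS} steer continua of initial states for particular Hamiltonian systems, with a number of inputs that grows with the dimension. A single drive can select the state of specially designed arrays of bistable elements \cite{Geron,GMHR}. Removing uncertainty by open-loop actions goes back to sensorless manipulation \cite{EM,Goldberg}. We know of no earlier result that steers a general nonlinear spring network from an unknown state to an arbitrary shape with one input.

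Our approach rests on the fact that the force due to the rest length of a spring depends only on the direction of the spring. This lets us remove the damping by a change of variables. It also means that a strong pulse of the signal replaces edge vectors by unit vectors, and so discards information about the state. We arrange such pulses so that they discard everything except an overall rotation or reflection.

In Section~\ref{sec:model} we present the model, state the main theorem and give examples. In Section~\ref{sec:control} we analyze an idealized model with instantaneous pulses. In Section~\ref{sec:change} we construct the actual signals and prove convergence. We close with remarks in Section~\ref{sec:final}.

\section{Tensegrity Model with One Control Signal}\label{sec:model}

\subsection{Dynamics and conditions on the springs}

Let $G$ be a connected simple graph with $N$ nodes and edge set $\cE$. Throughout, $N>d\geq2$ and $n=N-1$. The position $\vec q_i\in\R^d$ of node $i$ is a row vector, and all norms are Euclidean (Frobenius) norms. Edge $e=ij$ has length $r_e=\|\vec q_i-\vec q_j\|$, stiffness $k_e>0$ and nominal rest length $l_e>0$. With damping coefficient $\nu$ and signal $u(t)\geq0$, the equations of motion are
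\begin{equation}\label{eom}
\ddot{\vec q}_i=-\nu\dot{\vec q}_i-\sum_{j:\,ij\in\cE}k_{ij}\Big(1-\frac{u(t)\,l_{ij}}{r_{ij}}\Big)(\vec q_i-\vec q_j),\qquad i=1,\ldots,N.
\end{equation}
The \emph{nominal network}, $u\equiv1$, is the augmented model of \cite{NL}. Its potential is $\frac12\sum_e k_e(r_e-l_e)^2$.

When $r_{ij}=0$ we allow $(\vec q_i-\vec q_j)/r_{ij}$ to be any vector of norm at most one, with opposite values at the two ends of the edge. Solutions then exist for all time \cite{Filippov}. Our statements apply to all of them, so we do not need uniqueness.

The centroid is unaffected by $u$, and we remove it as follows. For $e=ij$ let $g_e\in\R^N$ have entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. The weighted Laplacian $L=\sum_ek_eg_eg_e^T$ is positive definite on $\mathbf 1^\perp$. Let $\xi_1,\ldots,\xi_n$ be an orthonormal basis of $\mathbf 1^\perp$ consisting of eigenvectors, with eigenvalues $\lambda_1,\ldots,\lambda_n$. We call these vectors \emph{modes} and number them in any order.

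A \emph{placement} is the $n\times d$ matrix $Q$ whose $j$th row is $\sum_i\xi_j(i)\vec q_i$. Let $c_e\in\R^n$ have entries $c_{ej}=g_e^T\xi_j$, so that $c_e^TQ$ is the vector along edge $e$. The vectors $c_e$ span $\R^n$, and no two are parallel. With $\Lambda=\diag(\lambda_j)$ and $b_e=k_el_e$, equation (\ref{eom}) becomes
\begin{equation}\label{modal}
\ddot Q+\nu\dot Q+\Lambda Q=u(t)F_0(Q),\qquad F_0(Q)=\sum_eb_e\,c_e\,\frac{c_e^TQ}{\|c_e^TQ\|}.
\end{equation}
A placement is \emph{regular} if no edge has length zero. We use three hypotheses.
\begin{itemize}
\item[H1] $\nu^2<4\lambda_j$ for all $j$, and the frequencies $\gamma_j=\sqrt{\lambda_j-\nu^2/4}$ are linearly independent over the rationals.
\item[H2] $c_{ej}\neq0$ for every edge $e$ and mode $j$.
\item[H3] $\sum_eb_e\sign(c_{eh})\,c_{ej}\neq0$ for all modes $h,j$.
\end{itemize}
We call the network \emph{underdamped} if the inequalities in H1 hold. H2 says that every mode stretches every spring. H3 says that a pulse applied to a placement in one mode excites all modes.

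\begin{lem}\label{generic}
Fix $G$, $\nu\geq0$, and numbers $r_e^*>0$ and $\omega_e\in\R$. For stiffnesses $k_e>\max(0,\omega_e)$ set $l_e=r_e^*(1-\omega_e/k_e)$. Then H1--H3 hold for Lebesgue almost every such stiffness vector for which the network is underdamped.
\end{lem}
\textbf{Proof:} The proof is given in Appendix~\ref{appA}.

\medskip
The case $\omega=0$ covers arbitrary fixed rest lengths. The general case covers a tensegrity with prescribed edge lengths $r_e^*$ and stresses $\omega_e$.

\subsection{Reaching an arbitrary shape}

Equation (\ref{modal}) is unchanged when $Q$ is replaced by $QO$ with $O\in O(d)$. A signal that does not depend on the initial state therefore cannot fix orientation or handedness. Accordingly, the \emph{shape} of a placement $Q^*$ is the class $[Q^*]=\{Q^*O:O\in O(d)\}$, and we measure the distance from rest in this shape by
\[
\err(t;Q^*)=\min_{O\in O(d)}\|Q(t)-Q^*O\|+\|\dot Q(t)\|.
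\]

Let $\cD$ be the set of states $(Q,\dot Q)$ for which $Q$ is regular and the first $d$ rows of $F_0(Q)$ are linearly independent. This set is open and does not depend on the target or on $\nu$.

Under H2, $\cD$ has full measure. Indeed, the regular placements form a connected open set of full measure because $d\geq2$, and the determinant of the first $d$ rows of $F_0$ is analytic on this set. Let $\be_1,\ldots,\be_n$ be the standard basis of $\R^n$ and put
\[
E=(\be_1\ \cdots\ \be_d).
\]
The placement $E$ is regular and $E^TF_0(E)$ is positive definite, so the determinant is not identically zero.

\begin{thm}\label{main}
Suppose that $\nu>0$ and H1--H3 hold. Let $Q^*$ be any placement, let $\cK\subset\cD$ be compact, and let $\epsilon>0$. Then there are a time $T\geq1$ and a smooth signal $u:[0,T]\to(0,\infty)$, equal to $1$ near both endpoints, such that every solution of (\ref{modal}) starting in $\cK$ satisfies $\err(T;Q^*)<\epsilon$.
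\end{thm}

The proof is completed in Section~\ref{sec:smooth}. If $Q$ is regular and has rank $d$, then $Q^TF_0(Q)$ is positive definite, so $F_0(Q)$ has rank $d$. Any state with this placement thus lies in $\cD$ for a suitable numbering of the modes. In particular, the theorem applies to reconfiguration from every regular full-dimensional shape.

Restrictions of the kind we impose cannot be avoided. If $G$ is disconnected, the centroids of its components ignore $u$. If the initial positions and velocities lie in a hyperplane, there is a solution that stays in it. If a permutation of the nodes preserves all the springs, then relabeling a solution gives another solution, and the two cannot both approach an asymmetric target.

\subsection{Example}

Consider a planar chain of three nodes with $k_{12}=5$, $k_{23}=8$, $l_{12}=l_{23}=1$ and $\nu=2$. Up to normalization the modes are $(5,-1,-4)$ and $(1,-3,2)$, with eigenvalues $6$ and $20$. The frequencies are $\sqrt5$ and $\sqrt{19}$, so H1 holds. The differences across the two edges are $(6,3)$ and $(4,-5)$, so H2 holds. The sums in H3 are positive for $h=j$. For $h\neq j$ they are positive multiples of $5\cdot4-8\cdot5$ and $5\cdot6-8\cdot3$, so H3 holds as well. By Theorem~\ref{main}, the signal can bring the unknown angle at the middle node as close as we like to any chosen value in $[0,\pi]$, although the potential does not depend on this angle.

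At the other extreme, take a generic planar strip of $N-2$ triangles, with rest lengths equal to its edge lengths. Folding along interior edges gives $2^{N-3}$ stable shapes, all of zero energy. No measurement of edge lengths distinguishes them. For almost every underdamped choice of stiffnesses, Corollary~\ref{hold} shows that the signal can select any one of them.

\section{Controllability Analysis}\label{sec:control}

In this section we assume H1--H3 with $\nu\geq0$. We first replace (\ref{modal}) by an impulsive model. We then show that this model is exactly controllable from a known state, and we use that result to erase an unknown state.

\subsection{Rotations, kicks and programs}

Let $\Gamma=\diag(\gamma_j)$ and $a_e=\Gamma^{-1/2}c_e$. We write $Z=(Y,P)$ for the matrix with $2n$ rows obtained by stacking $Y$ over $P$, and we set
\begin{equation}\label{change}
Z=e^{\nu t/2}\,\cT_\nu(Q,\dot Q),\qquad
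\cT_\nu(Q,\dot Q)=\Big(\Gamma^{1/2}Q,\ \Gamma^{-1/2}\big(\dot Q+\tfrac\nu2Q\big)\Big),\qquad w=e^{\nu t/2}u.
\end{equation}
Since $F_0$ is homogeneous of degree zero, (\ref{modal}) turns into the undamped system
\begin{equation}\label{undamped}
\dot Y=\Gamma P,\qquad \dot P=-\Gamma Y+w(t)F(Y),
\end{equation}
where
\begin{equation}\label{FB}
F(Y)=B(Y)Y,\qquad B(Y)=\sum_e\frac{b_e\,a_ea_e^T}{\|a_e^TY\|}.
\end{equation}
Up to a linear factor, $F$ is the Guttman transform of multidimensional scaling \cite{Guttman}. We call $Y$, and also $Z$, regular if all $a_e^TY$ are nonzero. In that case $B(Y)$ is positive definite. Because $F(Y)=\Gamma^{-1/2}F_0(Q)$, the set $\cD$ corresponds to the regular states for which $E^TF(Y)$ is invertible, and we keep the name $\cD$ for it. In this section a state $Z$ may have any number of columns.

For $\theta\in\R^n$ let $\cos\theta$ and $\sin\theta$ be the diagonal matrices with entries $\cos\theta_j$ and $\sin\theta_j$. We define \emph{rotations} and \emph{kicks} by
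\begin{align*}
R_\theta(Y,P)&=(\cos\theta\,Y+\sin\theta\,P,\ -\sin\theta\,Y+\cos\theta\,P),\\
K_s(Y,P)&=(Y,\ P+sF(Y)),\qquad s\geq0,\ Y\text{ regular}.
\end{align*}
Rotations idealize waiting with $w=0$, and kicks idealize pulses. A \emph{program} $\Pi$ is a finite composition of rotations and kicks. It is defined on the open set of states for which every kick meets a regular state. A \emph{scaled program} is a map $Z\mapsto\rho\,\Pi(Z)$ with $\rho>0$.

Let $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ and $\Sp=\{S:S^TJS=J\}$. We use four properties.
\begin{itemize}
\item[P1] A kick multiplies $Z$ by the symplectic matrix $\left(\begin{smallmatrix}I&0\\sB(Y)&I\end{smallmatrix}\right)$, and rotations are symplectic. Taking the product of these matrices gives $\Pi(Z)=S_\Pi(Z)Z$ with $S_\Pi(Z)\in\Sp$. Since $\|a_e^TY\|^2$ is linear in $ZZ^T$, the matrix $S_\Pi(Z)$ is a smooth function of $ZZ^T$, defined on an open set of symmetric matrices. It is also smooth in the angles and kick strengths.
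\item[P2] Consequently $\Pi(ZO)=\Pi(Z)O$ whenever $OO^T=I$.
\item[P3] $K_s(\rho Z)=\rho K_{s/\rho}(Z)$ for $\rho>0$. Hence compositions of scaled programs are scaled programs.
\item[P4] $s^{-1}K_s(Y,P)\to(0,F(Y))$ as $s\to\infty$, uniformly on compact sets of regular states.
\end{itemize}
We say that $S\in\Sp$ is \emph{attainable} from $Z$ if $S=S_\Pi(Z)$ for some program $\Pi$. Rescaling the kick strengths shows that the same matrices are attainable from $Z$ and from $\rho Z$.

\subsection{Control of a known state}

Write $Z\rightsquigarrow Z'$ if $Z'$ is a limit of images of $Z$ under scaled programs. This relation is transitive, because programs are continuous on open domains. By H2 each $\be_h$ is regular, and by H3 no entry of $F(\be_h)$ vanishes. Write
\[
f=F(\be_1)=f_1\be_1+f',\qquad x_\beta=(0,\ \be_1+\beta f')\in\R^{2n},
\]
where $f_1>0$ and the first entry of $f'$ is zero.

\begin{lem}\label{gather}
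Let $0<\beta<1/f_1$. For every $Z\neq0$ there is a unit row vector $o$ with $Z\rightsquigarrow x_\beta\,o$.
\end{lem}
\textbf{Proof:} By H2, none of the trigonometric polynomials $a_e^T(\cos\theta\,Y+\sin\theta\,P)$ vanishes identically. After a rotation we may therefore assume that $Y$ is regular. By P4, $Z\rightsquigarrow(0,V)$ with $V=F(Y)\neq0$.

Choose a nonzero row $V_h$ and rotate mode $h$ alone by $\pi/2$. The position becomes $\be_hV_h$, and P4 leads to $(0,F(\be_h))\,V_h/\|V_h\|$. The first entry of $F(\be_h)$ is nonzero, so we can repeat this step with $h=1$. We obtain $Z\rightsquigarrow(0,f)\,o$ for a unit row vector $o$.

Now rotate mode $1$ by a small angle $\delta>0$ and all other modes by $\pi$. The position is a positive multiple of $\be_1o$, so a kick of strength $s$ adds $sfo$ to the momentum. As in a spin echo \cite{Hahn}, the contributions to the reversed modes cancel in part. Letting $\delta\to0$ gives
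\[
Z\rightsquigarrow\big(0,\ (s+1)f_1\be_1+(s-1)f'\big)\,o.
\]
For a suitable $s>1$ this is a positive multiple of $x_\beta\,o$. $\quad\square$

\begin{lem}\label{local}
For every sufficiently small $\beta>0$ there are $\delta>0$ and a neighborhood $\mathcal U$ of the identity in $\Sp$ with the following property. With $x=x_\beta/\|x_\beta\|$, every $S\in\mathcal U$ is attainable from every state in the open cone
\[
\cC=\{Z:\ \|Z-xx^TZ\|<\delta\,\|x^TZ\|\}.
\]
\end{lem}
\textbf{Proof:} The proof is given in Appendix~\ref{appB}.

\begin{thm}\label{exact}
Every $S\in\Sp$ is attainable from every state $Z\neq0$.
\end{thm}
\textbf{Proof:} Fix $\beta$ for which both lemmas hold. Suppose first that there is a path $S_t$ in $\Sp$ from $I$ to $S$ with $S_tZ\in\cC$ throughout. Subdivide it so that $S_{t_{i+1}}S_{t_i}^{-1}\in\mathcal U$. Applying Lemma~\ref{local} at each state $S_{t_i}Z$ shows that $S$ is attainable from $Z$.

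Next suppose only that $Z$ and $SZ$ lie in $\cC$. Some linear combination $z$ of the columns of $Z$ has $x^Tz>0$ and $x^TSz\neq0$. Since $-I$ is a rotation and $-\cC=\cC$, we may replace $S$ by $-S$ if necessary and assume $x^TSz>0$. The orbit map $S'\mapsto S'z$ is a fiber bundle from $\Sp$ onto $\R^{2n}\setminus\{0\}$. Its fibers are connected, because the group is connected and the base is simply connected. The preimage of an open half-space is therefore path connected, so there is a path $S_t$ from $I$ to $S$ with $x^TS_tz>0$.

For $\kappa\geq1$ let $\Sigma_\kappa\in\Sp$ multiply $x$ by $\kappa$, multiply $Jx$ by $1/\kappa$, and fix all vectors orthogonal to both. Then $\Sigma_\kappa\cC\subset\cC$. Since $x^TS_tZ\neq0$, a large enough $\bar\kappa$ gives $\Sigma_{\bar\kappa}S_tZ\in\cC$ for all $t$. We now follow $\Sigma_\kappa$ as $\kappa$ increases from $1$ to $\bar\kappa$, then $\Sigma_{\bar\kappa}S_t$, and then $\Sigma_\kappa S$ as $\kappa$ returns to $1$. This is a path of the kind treated in the first paragraph.

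Finally let $Z\neq0$ and $S$ be arbitrary. Lemma~\ref{gather} gives a matrix $S_1$, attainable from $Z$, with $S_1Z\in\cC$. The time reversal $\sigma(Y,P)=(Y,-P)$ satisfies
\[
\sigma R_\theta\sigma=R_\theta^{-1},\qquad \sigma K_s\sigma=K_s^{-1},\qquad \sigma\cC=\cC,
\]
the last because $\sigma x=-x$. By Lemma~\ref{gather}, some program takes $\sigma SZ$ to a state $\sigma Z'\in\cC$. The same operations in the opposite order take $Z'\in\cC$ to $SZ$. Let $S_3$ be the matrix they attain from $Z'$. Then $S_2=S_3^{-1}SS_1^{-1}$ takes $S_1Z\in\cC$ to $Z'\in\cC$, so it is attainable from $S_1Z$. Composing the three programs attains $S_3S_2S_1=S$. $\quad\square$

\medskip
The theorem prescribes the whole matrix $S$, and not only the final state $SZ$. We can therefore also decide what happens to small components of the state that point out of the subspace in which the formation moves. This is how we use it next.

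\subsection{Erasing an unknown state}

A \emph{frame} is a $2n\times d$ matrix $X$ of rank $d$ with $X^TJX=0$. For instance, $(W,0)$ and $(0,W)$ are frames if $W$ has rank $d$. The columns of a frame extend to a symplectic basis, so any two frames are related by $X'=SX$ with $S\in\Sp$. We write $[X]=\{XO:O\in O(d)\}$.

Let $\Delta^r_\eta$ be the diagonal matrix whose first $r$ entries are $1$ and whose other entries are $\eta$; its size will be clear from the context. If $A$ has linearly independent rows, with first row $\alpha$ and remaining rows $A'$, put $\hat\alpha=\alpha/\|\alpha\|$ and
\[
A^\sharp=\begin{pmatrix}\hat\alpha\\ A'(I-\hat\alpha^T\hat\alpha)/\|\alpha\|\end{pmatrix}.
\]
This is one step of the Gram--Schmidt procedure. The matrix $A^\sharp$ has the same row space as $A$, and its first row is a unit vector orthogonal to the others. The springs carry out this step when the position is nearly collinear.

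\begin{lem}\label{GS}
Let $F'$ and $B'$ be the sums (\ref{FB}) restricted to a set $\cE'$ of edges. Let $W$ be an $n\times p$ matrix whose first column $y$ has $a_e^Ty\neq0$ for all $e\in\cE'$. Then, as $\eta\to0$,
\[
F'(W\Delta^1_\eta A)=B'(y)\,W\Delta^1_\eta A^\sharp+O(\eta^2),
\]
uniformly for $A$ in compact sets of $p\times d$ matrices of rank $p$.
\end{lem}
\textbf{Proof:} Write $W=(y\ \,W')$. The vector along edge $e$ is $(a_e^Ty)\alpha+\eta\,a_e^TW'A'$. By Taylor's formula its direction is
\[
\frac{(a_e^Ty)\,\hat\alpha+\eta\,a_e^TW'A'(I-\hat\alpha^T\hat\alpha)/\|\alpha\|}{|a_e^Ty|}+O(\eta^2).
\]
Multiply by $b_ea_e$ and sum over $\cE'$. $\quad\square$

\begin{thm}\label{sync}
Let $X^*$ be a frame, let $\cK\subset\cD$ be compact, and let $\delta>0$. Some scaled program is defined on $\cK$ and maps it into the $\delta$-neighborhood of $[X^*]$.
\end{thm}
\textbf{Proof:} We prove the following statement by induction on $r=1,\ldots,d$.
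\begin{itemize}
\item[$(C_r)$] There are a frame $X$, a continuous map $A:\cK\to GL(d)$, and scaled programs $\Pi_\eta$ defined on $\cK$ for all small $\eta>0$, such that
\[
\Pi_\eta(Z)=X\Delta^r_\eta A(Z)+O(\eta^2)\quad\text{uniformly on }\cK.
\]
The first $r$ rows of $A(Z)$ are orthonormal and orthogonal to its other rows.
\end{itemize}
This is enough. Under $(C_d)$ the matrix $A(Z)$ is orthogonal, so $\Pi_\eta(\cK)$ approaches $[X]$. By Theorem~\ref{exact} and P2, a further program, continuous near $[X]$, takes $[X]$ to $[X^*]$.

\paragraph{First step:} The matrix $V=E^TF(Y)$ is invertible on $\cK$. By P4 we can approximate the map $Z\mapsto(0,F(Y))$. A rotation with
\[
\sin\theta=\diag(1,\eta,\ldots,\eta,0,\ldots,0),
\]
where $\eta$ occurs $d-1$ times, then gives the position $E\Delta^1_\eta V$. By H2 this is regular for small $\eta$. A second use of P4 approximates $(0,F(E\Delta^1_\eta V))$. For each $\eta$ we make the total error of these approximations smaller than $\eta^2$. Lemma~\ref{GS} now gives $(C_1)$ with $X=(0,B(\be_1)E)$ and $A=V^\sharp$.

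\paragraph{A position with a collapsed cluster:} Assume $(C_r)$ with $r<d$, and put $p=d-r$. Choose $p+1$ nodes that induce a connected subgraph. Let $\cE'$ be the set of edges joining two of these nodes, and let $\cE''=\cE\setminus\cE'$. We write $F',B'$ and $F'',B''$ for the corresponding parts of (\ref{FB}).

The space $U=\mathrm{span}\{a_e:e\in\cE'\}$ corresponds to the vectors in $\mathbf 1^\perp$ supported on the chosen nodes. It has dimension $p$ and contains no $a_e$ with $e\in\cE''$. Since $\dim U^\perp=n-p\geq r$, generic choices give
\begin{itemize}
\item an $n\times r$ matrix $W_0$ with independent columns in $U^\perp$, such that $a_e^TW_0\neq0$ for $e\in\cE''$;
\item an $n\times p$ matrix $W_1$ whose columns are a basis of $U$, and whose first column $y$ has $a_e^Ty\neq0$ for $e\in\cE'$.
\end{itemize}
In the position $W_0$ the chosen nodes coincide, and all other edges have positive length.

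\paragraph{Induction step:} Split $X$ after its $r$th column into $X_0,X_1$, and split $A$ after its $r$th row into $A_0,A_1$. The state $Z_\eta=\Pi_\eta(Z)$ equals $X_0A_0+\eta X_1A_1+O(\eta^2)$. Since $A_0A_0^T=I$ and $A_0A_1^T=0$,
\begin{equation}\label{gram}
Z_\eta Z_\eta^T=X_0X_0^T+O(\eta^2).
\end{equation}
Thus the unknown matrix $A$ does not appear in the Gram matrix to first order.

Fix a small $\zeta>0$. Choose $S\in\Sp$ taking $X$ to the frame with position $(W_0\ \,W_1\Delta^1_\zeta)$ and zero momentum. By Theorem~\ref{exact}, applied to the state $X_0$ with $r$ columns, there is a program $\Pi$ with $S_\Pi(X_0)=S$. By (\ref{gram}) and P1, $\Pi$ is defined at $Z_\eta$ for small $\eta$, and $S_\Pi(Z_\eta)=S+O(\eta^2)$. The position part of $\Pi(Z_\eta)$ is therefore
\[
Y_\eta=W_0A_0+\eta\,W_1\Delta^1_\zeta A_1+O(\eta^2).
\]
For $e\in\cE''$ we have $a_e^TY_\eta\to a_e^TW_0A_0\neq0$ as $\eta\to0$. For $e\in\cE'$ the first term is annihilated, and $\eta^{-1}a_e^TY_\eta\to a_e^TW_1\Delta^1_\zeta A_1\neq0$. Hence $Y_\eta$ is regular for small $\eta$ and, uniformly on $\cK$,
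\[
F(Y_\eta)\longrightarrow B''(W_0)W_0A_0+F'(W_1\Delta^1_\zeta A_1).
\]
By Lemma~\ref{GS} this limit equals
\[
\widetilde W\Delta^{r+1}_\zeta\widetilde A+O(\zeta^2),\qquad
\widetilde W=\big(B''(W_0)W_0\ \ \,B'(y)W_1\big),\qquad
\widetilde A=\begin{pmatrix}A_0\\A_1^\sharp\end{pmatrix}.
\]
Neither $\widetilde W$ nor $\widetilde A$ depends on $\zeta$. The matrix $\widetilde A$ is continuous in $Z$ and invertible, and its first $r+1$ rows are orthonormal and orthogonal to the rest.

We check that $\widetilde W$ has rank $d$. The columns of $B'(y)W_1$ are a basis of $U$, because $B'(y)$ has range $U$ and is positive definite on $U$. The matrix $W_0^T$ annihilates $U$. Finally, $W_0^TB''(W_0)W_0$ is positive definite, because the $a_e$ span $\R^n$ and $a_e^TW_0=0$ for $e\in\cE'$. These three facts give the claimed rank.

For each $\zeta$, take $\eta$ so small, and then a final kick in P4 so strong, that the remaining errors are below $\zeta^2$. The resulting scaled programs, indexed by $\zeta$, satisfy $(C_{r+1})$ with the frame $(0,\widetilde W)$ and the map $\widetilde A$. $\quad\square$

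\section{Change of Shape}\label{sec:change}

Two tasks remain. Programs must be replaced by signals. Also, the scale factor in Theorem~\ref{sync} must be matched to the factor $e^{\nu t/2}$ in (\ref{change}), which depends on how long those signals take.

\subsection{Smooth control law}\label{sec:smooth}

Call a piecewise constant input $w\geq0$ on $[0,T]$ \emph{admissible} for a compact set $\cK$ if there is $c>0$ such that the solutions of (\ref{undamped}) from $\cK$ satisfy $\|a_e^TY\|\geq c$ for all $e$ whenever $w>0$.

Admissible inputs tolerate small perturbations. If $v\neq0$, the directions of $v$ and $v'$ differ by at most $2\|v'-v\|/\|v\|$. This remains true for $v'=0$ under our convention. The linear part of (\ref{undamped}) is skew-symmetric and $F$ is bounded. Hence, if $Z$ is one of the solutions above and $Z'$ is any solution with any input $w'$,
\begin{equation}\label{gronwall}
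\frac{d}{dt}\|Z'-Z\|\leq C\Big(\frac wc\,\|Z'-Z\|+|w'-w|\Big),
\end{equation}
where $C$ depends only on the network. By Gronwall's inequality, a small change of $w$ in $L^1$ changes all final states from $\cK$ uniformly little. The same argument applied to (\ref{modal}) covers small changes of $\nu$.

\begin{lem}\label{realize}
Suppose that $\nu\geq0$ and H1 holds. Let $\Pi$ be a program defined on a compact set $\cK$, and let $\delta>0$. There is an admissible input $w$ with values in $\{0,1\}$ under which the solution of (\ref{undamped}) from each $Z\in\cK$ ends within $\delta$ of $\Pi(Z)$. Its duration can be taken arbitrarily large.
\end{lem}
\textbf{Proof:} With $w=0$, the flow over time $t$ is $R_{t\gamma}$, where $\gamma=(\gamma_1,\ldots,\gamma_n)$. By H1 and Kronecker's theorem, every rotation is a limit of such flows with $t\to\infty$.

Let $\Psi_h$ be the flow over time $h$ with $w=1$. On compact sets of regular states,
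\[
R_{-h\gamma}\circ\Psi_h=K_h+O(h^2).
\]
The kicks form the flow of the smooth vector field $(0,F(Y))$, which leaves $Y$ fixed. As for any consistent one-step method, $(R_{-h\gamma}\circ\Psi_h)^m$ with $h=s/m$ converges to $K_s$ as $m\to\infty$, uniformly on such sets. The intermediate positions stay close to the initial one. For fixed $m$ we replace each of the $m$ rotations by a wait.

Composing these approximations proves the first assertion. Appending an approximation of $R_0$ makes the duration as large as desired. $\quad\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{main}:} Placements of rank $d$ are dense, so we may assume that $Q^*$ has rank $d$. Then $X^*=\cT_\nu(Q^*,0)$ is a frame, because its parts $Y^*,P^*$ have the symmetric product $Y^{*T}P^*=\frac\nu2Q^{*T}Q^*$. The matrices $(E,0)$ and $X^\circ=(0,F(E))$ are frames as well. The input has three phases, and we design the last one first.

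\paragraph{Final phase:} By Theorem~\ref{exact}, some program takes $X^\circ$ to $X^*$. By P2, continuity and Lemma~\ref{realize}, there are $\delta>0$ and an admissible input $w_3$, of duration $T_3$, with the following property. It takes every state within $\delta$ of $[X^\circ]$ to a state $Z$ for which $\cT_\nu^{-1}Z$ has error less than $\epsilon/2$.

\paragraph{Initial phase:} Choose $\delta'\in(0,1)$ so that every $(Y,P)$ at distance at most $\delta'$ from $[(E,0)]$ is regular and has $(0,F(Y))$ within $\delta/3$ of $[X^\circ]$. Theorem~\ref{sync} gives a scaled program $\rho\,\Pi$ that maps $\cT_\nu\cK$ to within $\delta'/2$ of $[(E,0)]$. By Lemma~\ref{realize} there is an admissible input $w_1$, of duration $T_1\geq1$, after which $\rho Z(T_1)$ is within $\delta'$ of $[(E,0)]$. Since $\rho$ is already fixed and $\nu>0$, we can take $T_1$ so large that
\begin{equation}\label{small}
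e^{-\nu T_1/2}\|Z(T_1)\|\leq e^{-\nu T_1/2}(\sqrt d+1)/\rho<\delta/3.
\end{equation}

\paragraph{Restoring the scale:} For small $h>0$ put $T=T_1+h+T_3$ and $\mu=e^{\nu T/2}$. After $w_1$, apply $w=\mu/h$ for time $h$. As $h\to0$, the number $\mu$ and the momentum stay bounded, so $Y$ moves by $O(h)$ and
\[
\mu^{-1}Z(T_1+h)=\big(0,F(Y(T_1))\big)+\mu^{-1}Z(T_1)+O(h).
\]
We have $F(Y(T_1))=F(\rho Y(T_1))$. Together with (\ref{small}), this shows that the left side is within $\delta$ of $[X^\circ]$ for small $h$.

Now apply $\mu w_3$. System (\ref{undamped}) is invariant under multiplying both $Z$ and $w$ by $\mu$. Hence $\cT_\nu^{-1}(\mu^{-1}Z(T))$ has error less than $\epsilon/2$. By (\ref{change}), this is exactly the physical state $(Q(T),\dot Q(T))$.

The complete input $w$ is admissible. By (\ref{gronwall}), we may replace $e^{-\nu t/2}w$ by a smooth positive signal that is close to it in $L^1$ and equal to $1$ near the endpoints, while keeping the error below $\epsilon$. $\quad\square$

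\subsection{Convergence}

Call $[Q^*]$ a \emph{stable shape} if $Q^*$ is a regular critical point of the nominal potential whose Hessian is positive semi-definite and vanishes only on infinitesimal rigid motions. As computed in \cite{NL}, the Hessian is the quadratic form
\[
\sum_e\omega_e\|c_e^TV\|^2+\sum_e\frac{b_e}{(r_e^*)^3}\,\langle c_e^TQ^*,c_e^TV\rangle^2,\qquad\omega_e=k_e\Big(1-\frac{l_e}{r_e^*}\Big),
\]
in the displacement $V$, where $r_e^*$ are the edge lengths of $Q^*$. In particular, every regular infinitesimally rigid placement gives a stable shape when $l_e=r_e^*$, whatever the stiffnesses. Lemma~\ref{generic} then supplies H1--H3 for almost every underdamped choice of them.

\begin{cor}\label{hold}
Suppose that $\nu>0$, H1--H3 hold and $[Q^*]$ is a stable shape. For every compact $\cK\subset\cD$ there is a smooth positive signal, equal to $1$ after a finite time, under which $\err(t;Q^*)\to0$ exponentially for all solutions starting in $\cK$.
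\end{cor}
\textbf{Proof:} The set $[Q^*]$ is a strict local minimum of the potential and is isolated among its critical points. With $u=1$ the total energy is a Lyapunov function. By LaSalle's principle there is $\epsilon>0$, independent of $\nu>0$, such that all states with error below $\epsilon$ converge to rest in $[Q^*]$.

The eigenvalues $s$ of the linearization satisfy $s^2+\nu s+\chi=0$, where $\chi$ runs over the eigenvalues of the Hessian. They have negative real part, except for the zero eigenvalues tangent to $[Q^*]$. The convergence is therefore exponential. Apply Theorem~\ref{main} with this $\epsilon$ and continue with $u=1$. $\quad\square$

\begin{cor}\label{ae}
Suppose that $\nu>0$ and H1--H3 hold. For every sequence of placements $Q_1^*,Q_2^*,\ldots$ there are a smooth positive signal on $[0,\infty)$ and times $t_m\to\infty$ such that $\err(t_m;Q_m^*)\to0$ for almost every initial state.
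\end{cor}
\textbf{Proof:} We first show, by a standard argument \cite{Aizenman}, that under any smooth signal almost every solution stays regular. Fix a bounded set of initial states and a bounded time interval, so that all speeds are bounded. Suppose a solution first fails to be regular at a time in $(ih,(i+1)h]$. At time $ih$ it has an edge of length $O(h)$, so it lies in a set of volume $O(h^d)$. The flow of (\ref{undamped}) preserves volume along regular solutions. Summing over $i$, the exceptional initial states have measure $O(h^{d-1})$ for all small $h$, and hence measure zero. It follows that the flow takes absolutely continuous distributions to absolutely continuous distributions.

Give the initial state a Gaussian distribution and put $t_0=0$. Suppose the signal has been built up to time $t_{m-1}$. Since $\cD$ has full measure, the state at that time lies in some compact $\cK_m\subset\cD$ with probability at least $1-2^{-m}$. Continue with the signal of Theorem~\ref{main} for $\cK_m$, $Q_m^*$ and $\epsilon=1/m$, ending at time $t_m$. The pieces join smoothly, and the Borel--Cantelli lemma completes the proof. $\quad\square$

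\subsection{Bounded control law}

The large pulse in Section~\ref{sec:smooth} serves only to compensate for damping. When the damping is light, it is enough to switch between zero and nominal rest lengths. By Lemma~\ref{generic} with $\nu=0$, the hypotheses of the next theorem hold for almost every choice of stiffnesses.

\begin{thm}\label{onoff}
Suppose that H2 and H3 hold and that H1 holds for $\nu=0$. Let $Q^*$ be any placement, let $\cK\subset\cD$ be compact, and let $\epsilon>0$. There is $\nu_0>0$ such that for each $\nu\in(0,\nu_0)$ some signal $u:[0,T]\to\{0,1\}$, with finitely many switches, gives $\err(T;Q^*)<\epsilon$ for all solutions starting in $\cK$.
\end{thm}
\textbf{Proof:} We may again assume that $Q^*$ has rank $d$. Work first with $\nu=0$, so that $w=u$. Compose a scaled program taking $\cT_0\cK$ close to $[(E,0)]$, the map $s^{-1}K_s$, and a program taking $(0,F(E))$ to $\cT_0(Q^*,0)$. For large $s$ the result is a scaled program $\rho\,\Pi$ with $\rho<1$ that maps $\cT_0\cK$ as close as we like to $[\cT_0(Q^*,0)]$.

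By Lemma~\ref{realize}, there is an admissible signal with values in $\{0,1\}$ after which $\rho\cdot(Q,\dot Q)$ has error below $\epsilon/3$ for all solutions from $\cK$. For all small $\nu$ the same signal gives error below $2\epsilon/3$, and the final states are uniformly bounded.

It remains to multiply the state by $\rho$. Waiting for time $t$ with $u=0$ applies the linear map
\begin{equation}\label{wait}
e^{-\nu t/2}\,\cT_\nu^{-1}R_{t\gamma(\nu)}\cT_\nu,
\end{equation}
where $\gamma(\nu)$ is the frequency vector. Given $\delta>0$, choose $T_*$ such that $\{t\gamma(0):0\leq t\leq T_*\}$ is $\delta$-dense in the torus $\R^n/2\pi\mathbb Z^n$. For small $\nu$ the corresponding set for $\gamma(\nu)$ is $2\delta$-dense, and so is each of its translates. Hence there is $t>0$ within $T_*$ of $(2/\nu)\log(1/\rho)$ for which $t\gamma(\nu)$ is within $2\delta$ of zero in the torus. Taking first $\delta$ and then $\nu_0$ small makes (\ref{wait}) as close to $\rho I$ as required. $\quad\square$

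\medskip
The $\epsilon$ in the proof of Corollary~\ref{hold} does not depend on $\nu$. Under light damping, an on--off signal that ends in the on position therefore also gives exponential convergence to any stable shape.

\section{Final Remarks}\label{sec:final}

We have shown that, for a generic underdamped spring network on any connected graph, a command for the size of the formation also controls its shape. The command can be prepared without knowing the state. Rigidity plays no part in reaching a shape and matters only for holding it. Indeed, by (\ref{modal}), a regular placement can remain at rest only if it is a rescaled equilibrium of the nominal network.

Our results establish what is possible, and they are not yet a practical design. The signals depend on the spring parameters, and the waiting times come from Kronecker's theorem with no estimate. The formation passes through nearly collinear positions and may become very small or very large. Almost every solution avoids exact collisions between neighbors, but no clearance is guaranteed. The proofs also use the Hookean force law and uniform damping in an essential way.

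It would be valuable to bound the duration in terms of $N$ and $\epsilon$, and to find signals that keep the vehicles apart. Another open question concerns symmetric networks, such as identical springs on a complete graph, where the most one can hope for is control of the shape up to relabeling.

\appendix
\section{APPENDIX}\label{appA}

Here we prove Lemma~\ref{generic}. For H1 and H2 we show that failure forces one of countably many nonzero polynomials in $k=(k_e)$ to vanish.

To see that these polynomials are nonzero, we evaluate them on the following weights. Start with a given edge $e$ and grow a spanning tree one leaf at a time, giving each new edge a sufficiently small positive weight. All other edges get weight zero. Each step creates one new, arbitrarily small, positive eigenvalue. It changes the earlier simple eigenvalues and their eigenvectors arbitrarily little. We can thus make the spectrum simple, with all ratios of consecutive eigenvalues as large as we wish.

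\paragraph{H1:} For a nonzero $m\in\mathbb Z^n$, consider the product of the sums $\sum_j\pm m_j\gamma_{\pi(j)}$ over all choices of signs and all permutations $\pi$. It is a polynomial in the $\gamma_j$ that is symmetric and even in each variable. It is therefore a symmetric polynomial in the $\lambda_j$, and hence a polynomial in $k$.

Take the tree weights above and multiply them by a large constant. We can arrange that the $\gamma_j$ are positive and that consecutive ones have ratio greater than $\sum_j|m_j|$. In each sum, the nonzero term with the largest frequency then dominates the rest. So the polynomial is nonzero, and it vanishes whenever $\sum_jm_j\gamma_j=0$.

\paragraph{H2:} The determinant of $g_e,Lg_e,\ldots,L^{n-1}g_e$ in $\mathbf 1^\perp$ is a polynomial in $k$. It is nonzero exactly when the spectrum is simple and $g_e^T\xi_j\neq0$ for all $j$. This property holds for the tree consisting of $e$ alone, and we check that it survives the addition of a leaf.

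The earlier eigenvectors keep it by continuity. The new eigenvector $\xi$, with eigenvalue $\lambda>0$, is close to a nonzero constant on the old nodes. Sum the equation $L\xi=\lambda\xi$ over the nodes on the side of $e$ that does not contain the new leaf. This gives
\[
\pm k_e\,g_e^T\xi=\lambda\sum_i\xi(i)\neq0,
\]
as required.

\paragraph{H3:} Suppose that H2 holds and H3 fails. Since $b_e=r_e^*(k_e-\omega_e)$, there are signs $s_e$ and an eigenpair $(\lambda,\xi)$ with
\[
\sum_es_er_e^*(k_e-\omega_e)\,g_e^T\xi=0.
\]
Put $\phi_e=k_e\,g_e^T\xi$, and rescale $\xi$ so that $\|\phi\|=1$. Let $\Theta$ be the matrix with entries $g_e^Tg_{e'}$. The eigenvalue equation reads $\lambda\xi=\sum_e\phi_eg_e$, so $(\Theta\phi)_e=\lambda\,g_e^T\xi\neq0$. Hence
\[
k_e=\frac{\lambda\phi_e}{(\Theta\phi)_e},\qquad
\lambda\sum_es_er_e^*\phi_e=\sum_es_er_e^*\omega_e(\Theta\phi)_e.
\]
The pairs $(\lambda,\phi)$ with $\lambda>0$ and $\|\phi\|=1$ form a manifold of dimension $|\cE|$. The second equation defines a null subset of it, because it determines $\lambda$ for every $\phi$ outside a hyperplane. The first equation expresses $k\in\R^{|\cE|}$ as a smooth function of $(\lambda,\phi)$ where the denominators are nonzero. A smooth map between manifolds of equal dimension takes null sets to null sets. There are finitely many choices of signs, so the exceptional $k$ form a null set. $\quad\square$

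\section{APPENDIX}\label{appB}

Here we prove Lemma~\ref{local}. The difficulty is that kicks have only one sign.

The Lie algebra of $\Sp$ consists of the matrices $JH$ with $H$ symmetric. Rotation of mode $j$ is generated by $JD_j$, where $D_j$ is the orthogonal projection onto coordinates $j$ and $n+j$. Let $C_\theta$ be the $n\times2n$ matrix $(\cos\theta\ \ \sin\theta)$. If $C_\theta x_\beta$ is regular, the program $R_{-\theta}\circ K_s\circ R_\theta$ attains from $x_\beta$ the matrix
\[
I-sJH_\theta,\qquad H_\theta=C_\theta^T\,B(C_\theta x_\beta)\,C_\theta.
\]

\paragraph{Claim:} For small $\beta>0$, every symmetric matrix is a nonnegative combination of the matrices $\pm D_j$ and $H_\theta$.

\medskip
Suppose not. A proper convex cone lies in a closed half-space. So there are a sequence $\beta\to0$ and symmetric matrices $M_\beta$ of norm one such that
\[
\tr(M_\beta D_j)=0\ \text{ for all }j,\qquad \tr(M_\beta H_\theta)\geq0\ \text{ whenever }C_\theta x_\beta\text{ is regular}.
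\]
Pass to a subsequence with $M_\beta\to M\neq0$. Let $M_{ij}$ be the $2\times2$ block of $M$ belonging to modes $i$ and $j$, and put
\[
m_{ij}(\theta)=(\cos\theta_i,\sin\theta_i)\,M_{ij}\,(\cos\theta_j,\sin\theta_j)^T.
\]
For symmetric $A$ we have $\tr(MC_\theta^TAC_\theta)=\sum_{i,j}A_{ij}m_{ij}(\theta)$. For $i\neq j$, the function $m_{ij}=m_{ji}$ contains only the harmonics $\pm\theta_i\pm\theta_j$. Since $\tr M_{jj}=0$, the function $m_{jj}$ contains only $\pm2\theta_j$. All these functions have mean zero, and different unordered pairs $\{i,j\}$ involve different harmonics. A nonnegative continuous function of mean zero vanishes, so
\begin{equation}\tag{B-1}\label{fourier}
\sum_{i,j}A_{ij}m_{ij}(\theta)\geq0\ \text{ for a dense set of }\theta
\quad\Longrightarrow\quad M_{ij}=0\ \text{ whenever }A_{ij}\neq0.
\end{equation}
We apply this twice.

First fix $\theta$ with $\sin\theta_1\neq0$. As $\beta\to0$, the vector $C_\theta x_\beta$ tends to the regular vector $\sin\theta_1\,\be_1$. In the limit we obtain the hypothesis of (\ref{fourier}) with $A=B(\be_1)$. This matrix has positive diagonal, and its first column is $f$, which has no zero entry by H3. Hence $M_{jj}=0$ and $M_{1j}=0$ for all $j$. In particular, no $m_{ij}$ depends on $\theta_1$.

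Next we use positions in which a single edge is very short. Fix $\theta_2,\ldots,\theta_n$ and put $y=\sin\theta\,f'$, which does not depend on $\theta_1$. In the position $\tau\be_1+y$, edge $e$ has length zero exactly when
\[
\tau=\tau_e:=-\frac{a_e^Ty}{a_e^T\be_1}.
\]
No two of the $a_e$ are parallel, and entries $2,\ldots,n$ of $f'$ are nonzero. The numbers $\tau_e$ are therefore distinct for a dense set of $(\theta_2,\ldots,\theta_n)$, and we fix such a choice.

For $\tau$ different from all the $\tau_e$, let $\theta_1=\arcsin(\beta\tau)$. Then $C_\theta x_\beta=\beta(\tau\be_1+y)$ is regular. Multiplying $\tr(M_\beta H_\theta)\geq0$ by $\beta$ and letting $\beta\to0$ gives
\[
\sum_{i,j}B(\tau\be_1+y)_{ij}\,m_{ij}(\theta)\geq0.
\]
Fix an edge $e$, multiply by $|\tau-\tau_e|$, and let $\tau\to\tau_e$. Only the term of edge $e$ survives, and we obtain the hypothesis of (\ref{fourier}) with $A=a_ea_e^T$. By H2 this matrix has no zero entry. Thus $M=0$, a contradiction, and the claim is proved.

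\paragraph{Conclusion:} Fix a small $\beta$. By the claim there are finitely many angle vectors $\theta^1,\ldots,\theta^p$ such that the matrices $H_i=H_{\theta^i}$ and $\pm D_j$ positively span the symmetric matrices. Consider the program that applies $R_{-\theta^i}\circ K_{s_i}\circ R_{\theta^i}$ for $i=1,\ldots,p$ and then $R_\varphi$. By P1 its matrix is a smooth function $\Phi(s,\varphi,ZZ^T)\in\Sp$ near $(0,0,x_\beta x_\beta^T)$. The formula for $\Phi$ also makes sense for small negative $s_i$.

At this point $\Phi=I$, and the derivative with respect to $(s,\varphi)$ is
\[
(\dot s,\dot\varphi)\longmapsto J\Big(\sum_j\dot\varphi_jD_j-\sum_i\dot s_iH_i\Big).
\]
It maps onto the Lie algebra. Writing $-\sum_iH_i$ as a nonnegative combination of the $H_i$ and $\pm D_j$ shows that its kernel contains a vector with all $\dot s_i>0$.

Near the origin, the level set $\{(s,\varphi):\Phi(s,\varphi,x_\beta x_\beta^T)=I\}$ is a manifold tangent to this kernel. It therefore contains a point with all $s_i>0$ at which the derivative is still onto. Apply the implicit function theorem at that point. It gives a neighborhood $\mathcal U$ of $I$ whose elements are all attainable, with positive kicks, from every $Z$ for which $ZZ^T$ is close enough to $x_\beta x_\beta^T$.

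If $\delta$ is small and $Z\in\cC$, then the rescaled state $\|x_\beta\|\,Z/\|x^TZ\|$ has such a Gram matrix. Attainability is unaffected by scaling, so the lemma follows. $\quad\square$

\end{document}
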